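# How Often Must the Gradient Player Be Optimistic?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Abernethy derived Nesterov's method from no-regret dynamics in the Fenchel game, and showed that the heavy ball method results when the gradient player gives up optimism. We ask how far the optimism can be reduced while keeping the $O(1/T^2)$ rate. Call a round a *lapse of level $\theta$* if the player uses only a fraction $\theta$ of her prediction in that round. The answer has two thresholds. Over $T$ rounds, the number of late lapses that acceleration survives is $\Theta(1)$ for $\theta<1/4$, is $\Theta(\sqrt T)$ for $1/4<\theta<1/2$, and is unrestricted for $\theta>1/2$.

In particular, $k$ heavy ball steps placed anywhere in the second half of a run multiply the worst-case error by $e^{\Theta(\gamma Lk)}$, where $\gamma$ is the learning rate. The best learning rate then gives $\Theta(k/T^2)$. Logarithmically many such steps already make the method diverge on a single smooth convex function. The threshold $1/4$ comes from the sharp constant $2/3$ in a Hardy inequality, whose extremal function also produces the hard instances.

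## 1 Introduction

A smooth convex function $f$ can be minimized by letting two online learners play the Fenchel game, whose payoff is $\langle x,y\rangle-f^*(y)$. In the analysis of Wang and Abernethy [1], round $t$ has weight $t$ and the $x$-player runs online gradient descent. If the $y$-player runs OptimisticFTL, predicting that the next loss will repeat the last one, the dynamics are Nesterov's method [2]. If she runs FollowTheLeader, they are the heavy ball method [3]. Optimism is what makes the two players' regrets cancel.

That argument uses full optimism in every round. One might expect much less to suffice. Each optimistic round dissipates some energy, and it is known that a constant fraction of optimism above one half is enough. It is therefore natural to guess that only the average optimism matters, and that a rare non-optimistic round is absorbed by the rounds around it.

We show that this guess is false, and we determine when a rare lapse is absorbed. Let $\lambda_t\in[0,1]$ be the fraction of optimism used in round $t$, let $\gamma$ be the learning rate, and let $f$ be $L$-smooth.

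1. Every round with $\lambda_t\le\theta<1/4$ in the second half of the run costs a factor $e^{\Omega(\gamma L)}$, whatever is played in the other rounds (Theorem 1). A matching upper bound holds (Theorem 3(a)).
2. The value $1/4$ is sharp. For $1/4<\theta<1/2$, widely separated lapses of level $\theta$ cost a factor $\exp(\Theta(\sum 1/\text{gap}))$, where the sum runs over the gaps between consecutive lapses (Theorems 2 and 3(b)). Above $1/2$, no pattern of lapses costs more than a constant (Theorem 3(c)).
3. With $k$ late heavy ball rounds, the best learning rate gives error $\Theta((k+1)/T^2)$. This fills in the whole range between the two algorithms of [1] (Corollary 2).
4. Suppose that lapses of level $\theta$ occur only at the perfect cubes $t=1,8,27,\dots$, and that $\gamma$ is small. Then the rate is $O(1/T^2)$ if $\theta>1/4$, while the method can diverge if $\theta<1/4$ (Corollary 3).

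**Related works:** Optimistic online learning goes back to [4, 5], and the Fenchel game framework is developed further in [6].

Existing negative results on momentum concern methods whose look-ahead fraction is the same in every round. For heavy ball with constant parameters, Lessard, Recht and Packard [7] found a cycle, and Goujaud, Taylor and Dieuleveut [8] ruled out acceleration. Ma and Zhang [9] proved an $\Omega(T^{-(1+\sqrt5)/2}/\log T)$ bound for heavy ball with arbitrary predetermined step sizes and momenta in $[0,1)$. On the positive side, Shi, Du, Jordan and Su [10] obtained acceleration for constant gradient corrections above $1/2$.

The closest work is by Pasechnyuk-Vilensky and Takáč [11]. They show that $1/2$ is the sharp threshold for a constant extrapolation parameter on strongly convex functions. The role of $1/2$ is thus known. These results do not cover a run in which almost every round is fully optimistic. To our knowledge, the cost of an individual lapse, the threshold $1/4$ and the $\sqrt T$ regime are new.

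We borrow several tools. Lemma 1 is a form of smooth convex interpolation [12], and the potential in Section 4 is the standard one [13]. Our hard function launches the iterate, passes its motion through fresh coordinates, and finally converts the motion into error. This architecture appears in [9], which adapts it from work of Jung et al. on gradient descent. The new component is the *turn* that amplifies the motion. The weights $1/(j(j+1))$ in Lemma 6 are familiar from last-iterate analyses [14], and its last step is a classical argument for Hardy's inequality [15].

## 2 Preliminaries

**Convex functions.** All norms are Euclidean. We write $f_\star=f(x^*)$ for the minimum of $f$, and $D(x,z)=f(x)-f(z)-\langle\nabla f(z),x-z\rangle$. A $1$-smooth convex function satisfies
$$\tfrac12\|\nabla f(x)-\nabla f(z)\|^2\le D(x,z)\le\tfrac12\|x-z\|^2. \tag{1}$$

**Lemma 1.** *Let $\mathcal A$ be a family of continuous affine functions on a Hilbert space. Suppose that points $q_t$ and functions $\psi_t\in\mathcal A$ satisfy*
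$$\psi_t(q_t)-\psi(q_t)\ge\tfrac12\|\nabla\psi_t-\nabla\psi\|^2\qquad\text{for all }t\text{ and all }\psi\in\mathcal A .$$
*Then some $1$-smooth convex $f\ge\sup_{\psi\in\mathcal A}\psi$ has $f(q_t)=\psi_t(q_t)$ and $\nabla f(q_t)=\nabla\psi_t$ for all $t$.*

*Proof.* Let $F=\sup_{\psi\in\mathcal A}(\psi+\frac12\|\nabla\psi\|^2)$ and $f(x)=\min_z\{F(z)+\frac12\|x-z\|^2\}$. The hypothesis says exactly that $\psi_t$ attains the supremum at $z=q_t-\nabla\psi_t$. Hence $F$ is proper and $\nabla\psi_t\in\partial F(z)$, so $z$ is the minimizer for $x=q_t$. This gives the value and gradient at $q_t$. Finally, the Moreau envelope of $\psi+\frac12\|\nabla\psi\|^2$ is $\psi$, so $f\ge\psi$. ∎

**No-regret dynamics with lapses.** As in [1], the weights are $\alpha_t=t$, their sums are $A_t=t(t+1)/2$, and the $y$-player's losses are $\ell_t(y)=f^*(y)-\langle x_t,y\rangle$. In round $t\ge2$ she minimizes
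$$\textstyle\sum_{s<t}\alpha_s\ell_s+\alpha_t\big(\lambda_t\ell_{t-1}+(1-\lambda_t)\bar\ell_{t-1}\big),$$
where $\bar\ell_{t-1}$ is the weighted average of the past losses. This is OptimisticFTL for $\lambda_t=1$ and FollowTheLeader for $\lambda_t=0$. A round with $\lambda_t<1$ is a *lapse*.

> **Algorithm 1: Fenchel game dynamics with lapses.**
> Input: $\gamma>0$, a schedule $\lambda_t\in[0,1]$, and $\bar x_0=x_0$. For $t=1,2,\dots$:
> 1. Set $\tilde x_t=(A_{t-1}\bar x_{t-1}+\alpha_tx_{t-1})/A_t$ and $q_t=(1-\lambda_t)\bar x_{t-1}+\lambda_t\tilde x_t$.
> 2. The $y$-player plays $y_t=\nabla f(q_t)$.
> 3. The $x$-player plays $x_t=x_{t-1}-\gamma\alpha_ty_t$.
> 4. Set $\bar x_t=(A_{t-1}\bar x_{t-1}+\alpha_tx_t)/A_t$.

Put $P_t=A_t(x_t-\bar x_t)$, so that $P_1=0$. Substitution shows that for $t\ge2$,
$$P_t=P_{t-1}-\nu_ty_t,\qquad \bar x_t=\bar x_{t-1}+d_tP_t,\qquad q_t=\bar x_{t-1}+\lambda_td_tP_{t-1}, \tag{2}$$
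where $\nu_t=\gamma t^2(t-1)/2$ and $d_t=4/(t(t^2-1))$. We regard $\bar x_t$ as the position of a particle with momentum $P_t$. The effective step size is $\eta_t=\gamma\alpha_t^2/A_t\in[\gamma,2\gamma]$, which equals $\nu_td_t$ for $t\ge2$. For $|t-n|\le n/2$, the ratios $d_t/d_n$ and $\nu_t/\nu_n$ are $1+O(|t-n|/n)$.

**The price of a schedule.** Define
$$\Pi_T=\frac{\gamma T^2}{R^2}\,\sup\big(f(\bar x_T)-f_\star\big).$$
The supremum is over all dimensions, all $L$-smooth convex $f$, and all starting points with $\|x_0-x^*\|\le R$. Without lapses, $\Pi_T\le1$ whenever $\gamma L\le 1/4$. By scaling, $\Pi_T$ depends only on the schedule and on $\gamma L$. All proofs therefore take $L=R=1$.

## 3 Lapses Pump Energy into the Dynamics

Suppose that the particle crosses a crease of $f$ just after the query of round $t$, and that its directional derivative jumps by $\kappa$. We will see that this changes its energy in proportion to $(\frac12-\lambda_t)\kappa$. A crease at a deep lapse adds energy, and a crease at an optimistic round removes energy. The adversary therefore wants to place as large a share of the creases as possible at the lapse. Convexity limits that share to $2/3$, and the balance
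$$(\tfrac12-\theta)\cdot\tfrac23=\tfrac12\cdot\tfrac13$$
gives $\theta=1/4$.

### 3.1 Templates

We first describe the creases in continuous time. A *template* consists of times $\tau_1<\dots<\tau_J$, affine functions $\phi_j(\tau,u)=H_j\tau+G_ju+c_j$ for $0\le j\le J$ with $\phi_0=\phi_J=0$, and a $C^1$ function $u$ with $u''=-G_j$ on $(\tau_j,\tau_{j+1})$. Here $\tau_0=-\infty$ and $\tau_{J+1}=\infty$. Writing $\phi_j(\tau)=\phi_j(\tau,u(\tau))$, we require the following.

- **(T1)** For $1\le j\le J$, $\phi_j(\tau_j)=\phi_{j-1}(\tau_j)$ and $\kappa_j:=\phi_j'(\tau_j)-\phi_{j-1}'(\tau_j)>0$.
- **(T2)** If $\tau\in[\tau_j,\tau_{j+1}]$ and $i\not\equiv j\pmod J$, then $\phi_j(\tau)>\phi_i(\tau)$, apart from the equalities in (T1).
- **(T3)** For $0<j<J$, $\phi_j'(\tau_1)>0>\phi_j'(\tau_J)$.

We call $\tau_j$ a *crease* and $\kappa_j$ its *strength*. Since $\phi_j''=-G_j^2$ on $(\tau_j,\tau_{j+1})$ and $\phi_0'=\phi_J'=0$,
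$$\textstyle\sum_j\kappa_j=\sum_{0<j<J}G_j^2(\tau_{j+1}-\tau_j). \tag{3}$$

**Lemma 2.** *(a) There is a template with $J=2$, $\tau_1=-1$ and $\tau_2=1$.*

*(b) For every $s<2/3$ there is a template with $J\ge3$ and a crease $\tau_{j_0}=0$ such that $G_{j_0}=G_{j_0-1}$ and $\kappa_{j_0}>s\sum_j\kappa_j$.*

*Proof.* For (a), take $\phi_1=u+\frac12$, with $u(\tau)=-\tau^2/2$ on $[-1,1]$.

For (b), let $G$ be a step function on $[0,\infty)$. It takes values $\bar G_1>\dots>\bar G_p>0$ on the intervals $(r_{i-1},r_i)$, where $r_0=0$, and vanishes beyond $r_p$. Let $u$ be even, with $u(0)=u'(0)=0$ and $u''(\tau)=-G(|\tau|)$. The function $z(r)=u(r)/(r+1)$ satisfies
$$z'(r)=\frac{u'(r)-z(r)}{r+1}=-\frac1{(r+1)^2}\int_0^r(w+1)G(w)\,dw<0\qquad(r>0).$$

Let $\Gamma$ be the convex piecewise linear function that vanishes to the left of $z(r_p)$ and has slope $\bar G_i$ on $(z(r_i),z(r_{i-1}))$. Write its linear pieces as $\Gamma_i(z)=\bar H_i+\bar G_iz$. Since $z(r_i)<0$, we have $\bar H_i>\Gamma_i(z(r_i))\ge0$. The template has creases at $0$ and at the points $\pm r_i$. On the interval $\pm(r_{i-1},r_i)$ it uses
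$$\phi_i^\pm(\tau,u)=\bar H_i(1\pm\tau)+\bar G_iu .$$

By symmetry it suffices to check $\tau\ge0$. There,
$$\phi_i^+(\tau)=(\tau+1)\Gamma_i(z(\tau)),\qquad \phi_i^-(\tau)=\phi_i^+(\tau)-2\bar H_i\tau .$$
As $z$ is strictly decreasing and $\Gamma$ is convex, (T1) and (T2) follow. The crease at $0$ has strength $2\bar H_1$. For (T3), the slope of $\phi_i^\pm$ at $r_p$ is at most $\Gamma_i(u'(r_p))$. This is negative because $u'(r_p)<z(r_p)$ and $\Gamma_i(z(r_p))\le0$.

Finally, $\bar H_1=\Gamma(0)=\int G\cdot(-z')$. By (3), the central crease has share
$$\frac{\int_0^\infty G(r)(r+1)^{-2}\int_0^r(w+1)G(w)\,dw\,dr}{\int_0^\infty G(r)^2\,dr}.$$
For $G(r)=(r+1)^{-1/2}$ on $[0,M]$, the denominator is $\log(M+1)$ and the numerator is at least $\frac23(\log(M+1)-\frac23)$. Take $M$ large and approximate this $G$ uniformly by step functions. ∎

### 3.2 From templates to the discrete dynamics

We prescribe the gradients $y_t$ in advance, let (2) determine the queries, and obtain $f$ from Lemma 1.

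Consider an interval of rounds that the particle enters with position $X^{\rm in}$ and momentum $P^{\rm in}\ne0$. Let $e$ be a unit vector orthogonal to $P^{\rm in}$. A *turn* assigns to each round of the interval an affine function $\psi_t$ with gradient $y_t\in\operatorname{span}(P^{\rm in},e)$. The first and last of these functions are identically zero. If $X^{\rm out},P^{\rm out}$ is the final state, we require:

- **(U1)** $\psi_t(q_t)-\psi_s(q_t)\ge\|y_t-y_s\|^2$ for all rounds $s,t$ of the turn.
- **(U2)** $\langle y_t,P^{\rm in}\rangle\ge0\ge\langle y_t,P^{\rm out}\rangle$ for all rounds $t$ of the turn.
- **(U3)** $\langle P^{\rm in},P^{\rm out}\rangle>0$, and every query or endpoint $q$ of the turn satisfies $\langle q-X^{\rm in},P^{\rm in}\rangle\ge0\ge\langle q-X^{\rm out},P^{\rm out}\rangle$.

The *gain* of the turn is $\|P^{\rm out}\|^2/\|P^{\rm in}\|^2$.

Call round $t$ *open* if $\lambda_t-\lambda_{t+1}\le1/2$. This leaves room for a crease between $q_t$ and $q_{t+1}$. Of any two consecutive rounds at least one is open, and every round with $\lambda_t\le1/2$ is open.

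The next lemma spreads crease $j$ over a set $\mathcal R_j$ of rounds. The parameter $N$ is the time scale, and $a$ controls the angle of the turn.

**Lemma 3.** *Fix a template and numbers $\Lambda_j\in[0,1]$ with $S=\sum_j(\frac12-\Lambda_j)\kappa_j>0$. There are $\omega,c,C>0$, depending only on these data, with the following property.*

*Let $\gamma\le1$ and $0<a\le\omega$. Let $n$ be a round, and let $N>0$ satisfy $N^2\le\omega n$. For each $j$, let $\mathcal R_j$ be a nonempty set of open rounds $t$ with $\lambda_t\le\Lambda_j$ and $|t-n-N\tau_j|\le\omega N$. If $J=2$, let each $\mathcal R_j$ be a single round. Assume that*
$$|\mathcal R_j|\,N\gamma\ \ge\ \begin{cases}C&\text{if }G_j\ne G_{j-1},\\ Ca^2&\text{if }G_j=G_{j-1}.\end{cases} \tag{4}$$
*Then, for every entering state and every $e$, the rounds $\min\mathcal R_1,\dots,\max\mathcal R_J+1$ carry a turn with gain at least $1+ca^2/N$. Moreover, $\psi_t(\bar x_t)\ge ca^2\|P^{\rm in}\|^2d_n/\nu_n$ in some round $t$ of the turn.*

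The proof is in Appendix A. Turns taken in fresh directions do not interfere with one another, so their gains multiply.

**Lemma 4.** *There are absolute constants $c_1,C_1>0$ such that the following holds for $\gamma\le1$.*

*(a) Let $T\ge2C_1/\gamma$. If Lemma 3 supplies turns on disjoint intervals inside $(T/3,\,T-C_1/\gamma]$, then $\Pi_T$ is at least $c_1$ times the product of their gains.*

*(b) Suppose that Lemma 3 supplies infinitely many turns on disjoint intervals after round $C_1/\gamma$. Then there is a $1$-smooth convex $f$ on $\ell^2$, with minimum value $0$ attained, on which Algorithm 1 performs all these turns and has constant momentum between them. This $f$ lies above all the affine functions of the turns.*

The proof is in Appendix B.

### 3.3 Lower bounds

In both theorems, the rounds that are not mentioned may have arbitrary $\lambda_t\in[0,1]$.

**Theorem 1.** *For every $\theta\in[0,1/4)$ there are $c,C>0$ such that the following holds. Let $\gamma L\le1$ and $T\ge C/(\gamma L)$. If $k\ge0$ rounds of $(T/2,T]$ have $\lambda_t\le\theta$, then*
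$$\Pi_T\ge c\,\exp(c\,\gamma Lk).$$

*Proof.* Take the template of Lemma 2(b) with $(1-\theta)s>1/2$. Set $\Lambda_{j_0}=\theta$, and $\Lambda_j=1$ for the other creases. Then $S=(1-\theta)\kappa_{j_0}-\frac12\sum_j\kappa_j>0$. All constants below depend only on $\theta$.

Let $N=C'/\sqrt\gamma$ with $C'$ large. Discard the last $O(1/\gamma)$ rounds, so that all turns end in time for Lemma 4(a). This loses $O(1/\gamma)$ lapses, hence only a constant factor in the claimed bound.

Cut the rest of $(T/2,T]$ into cells of $\lfloor\omega N\rfloor$ rounds. A turn lasts $O(N)$ rounds. We can therefore color the cells periodically with $O(1)$ colors so that turns centered in different cells of one color are disjoint. Keep the color containing the most of our lapses.

Consider a kept cell containing $m\ge1$ of these lapses, and let $n$ be a round in it. Let $\mathcal R_{j_0}$ consist of the $m$ lapses. For $j\ne j_0$, let $\mathcal R_j$ consist of all open rounds within $\omega N$ of $n+N\tau_j$. There are at least $\omega N/2$ of them, so (4) holds for $j\ne j_0$ when $C'$ is large.

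Since $mN\gamma\le\omega N^2\gamma=O(1)$, we may take $a^2=c'mN\gamma$ with $c'$ small. This gives both $a\le\omega$ and (4) for $j_0$. The condition $N^2\le\omega n$ holds because $\gamma T$ is large. The gain of this turn is $1+\Omega(m\gamma)$, which is $e^{\Omega(m\gamma)}$ because $m\gamma=O(1)$. Lemma 4(a) finishes the proof. ∎

Between $1/4$ and $1/2$, the adversary uses two lapses per turn.

**Theorem 2.** *For every $\theta\in[0,1/2)$ there are $c,C>0$ such that the following holds. Let $\gamma L\le1$ and $T\ge C/(\gamma L)$. Let $t_1<\dots<t_k$ be rounds of $(T/2,T]$ with $\lambda_{t_i}\le\theta$ and $t_{i+1}-t_i\ge C/(\gamma L)$. Then*
$$\Pi_T\ge c\,\exp\Big(c\sum_{i<k}\frac1{t_{i+1}-t_i}\Big).$$

*Proof.* Use the template of Lemma 2(a) with $\Lambda_1=\Lambda_2=\theta$. Gaps longer than $\sqrt{\omega T}$ contribute at most $1/\omega$ to the sum, and the last gap contributes at most $1$. Discard them. Of the remaining gaps, keep those whose index has the parity with the larger contribution.

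For each kept gap, apply Lemma 3 with $\mathcal R_1=\{t_i\}$, $\mathcal R_2=\{t_{i+1}\}$, $N=(t_{i+1}-t_i)/2$, $n=\lfloor(t_i+t_{i+1})/2\rfloor$ and $a=\omega$. The turns are disjoint, and each has gain $e^{\Omega(1/N)}$. Now apply Lemma 4(a). ∎

## 4 Isolated Lapses above One Quarter Are Absorbed

### 4.1 The effect of one round

Let
$$\Phi_t=A_t(f(\bar x_t)-f_\star)+\frac{\|x_t-x^*\|^2}{2\gamma},\qquad\Phi_t^*=\max_{s\le t}\Phi_s .$$
A bound $\Phi_T\le B\Phi_0$ for all instances implies $\Pi_T\le B$. Since $\bar x_t$ is an average of earlier plays,
$$\|x_t-\bar x_t\|^2\le8\gamma\Phi_t^*. \tag{5}$$

Write $\hat y_t=\nabla f(\bar x_t)$, $\zeta_t=y_t-\hat y_{t-1}$ and $\zeta_t'=\hat y_t-y_t$. Define
$$g_t=\max(\|y_t\|,\|\hat y_{t-1}\|),\qquad E_t=\|\zeta_t\|^2+\|\zeta_t'\|^2,\qquad K_t=\langle\hat y_t-\hat y_{t-1},\bar x_t-\bar x_{t-1}\rangle\ge0.$$
The quantity $K_t$ is the discrete counterpart of the strength of a crease.

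**Lemma 5.** *Let $\gamma\le1/4$. If $\lambda_t=1$ then $\Phi_t\le\Phi_{t-1}$. For every $\lambda_t$,*
$$\Phi_t\le\Phi_{t-1}+16\gamma\,\Phi^*_{t-1}, \tag{6}$$
*and for $t\ge2$,*
$$\Phi_t-\Phi_{t-1}\le A_t\Big[(1-\lambda_t)K_t-\big(\tfrac12-30\gamma\big)\eta_tg_t^2-\tfrac1{12}E_t\Big]. \tag{7}$$

*Proof.* Expanding $f$ around $q_t$ and using the update of $x_t$ gives
$$\Phi_t-\Phi_{t-1}=A_tD(\bar x_t,q_t)-A_{t-1}D(\bar x_{t-1},q_t)-\alpha_tD(x^*,q_t)-\tfrac12A_t\eta_t\|y_t\|^2. \tag{8}$$
Let $b=\tilde x_t-\bar x_{t-1}$ and $v=\bar x_t-\bar x_{t-1}=b-\eta_ty_t$. Then
$$\bar x_t-q_t=(1-\lambda_t)b-\eta_ty_t=(1-\lambda_t)v-\lambda_t\eta_ty_t .$$

By (1) and $\eta_t\le1/2$, the right side of (8) is at most $A_t(1-\lambda_t)^2\|b\|^2$. Also $A_t\|b\|^2\le2\|x_{t-1}-\bar x_{t-1}\|^2$. With (5), this proves the first two claims.

For (7), note that $\langle\zeta_t,b\rangle\ge0$. This is monotonicity of $\nabla f$ if $\lambda_t>0$, and $\zeta_t=0$ otherwise. Therefore
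$$\langle\zeta_t',v\rangle=K_t-\langle\zeta_t,v\rangle\le K_t+\eta_t\|\zeta_t\|g_t .$$
By (1),
$$D(\bar x_t,q_t)\le\langle\zeta_t',\bar x_t-q_t\rangle-\tfrac12\|\zeta'_t\|^2,\qquad D(\bar x_{t-1},q_t)\ge\tfrac12\|\zeta_t\|^2 .$$
Moreover $A_{t-1}\ge A_t/3$ and $\|y_t\|^2\ge g_t^2-2g_t\|\zeta_t\|$. Substituting into (8),
$$\frac{\Phi_t-\Phi_{t-1}}{A_t}\le(1-\lambda_t)K_t-\tfrac12\eta_tg_t^2+\eta_tg_t\big(2\|\zeta_t\|+\|\zeta_t'\|\big)-\tfrac16E_t .$$
The third term is at most $\sqrt{5E_t}\,\eta_tg_t\le\frac1{12}E_t+15\eta_t^2g_t^2$. ∎

### 4.2 A single crease carries at most two thirds

The next lemma compares one iterate with many later ones. It is the converse of Lemma 2(b).

**Lemma 6.** *Let $Z_j=Z_{j-1}+d'_jV_j$ for $1\le j\le m$, and $V_{j+1}=V_j-\nu_j'w_j$ for $0\le j<m$. Suppose that $d_j'/d$ and $\nu_j'/\nu$ lie within $\varepsilon\le1/2$ of $1$, for some $d,\nu>0$. Let $a_j\ge\max(\|w_j\|,\|\nabla f(Z_j)\|)$. Then*
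$$d\,\langle\nabla f(Z_0),V_0\rangle\le(1+O(\varepsilon))\Big[\frac{f(Z_m)-f_\star}m+\nu d\Big(a_0^2+\frac23\sum_{j=1}^{m-1}a_j^2\Big)\Big].$$

*Proof.* Put $S_j=d_1'+\dots+d_j'$ and $M_j=(f(Z_j)-f(Z_0))/S_j$. Convexity gives $\langle\nabla f(Z_0),V_0\rangle\le M_1+\nu_0'a_0^2$.

For $1\le j<m$ we have $Z_j-Z_0=S_jV_{j+1}+\sum_{i=1}^jS_i\nu_i'w_i$. Applying convexity at $Z_j$ twice,
$$S_jM_j\le\langle\nabla f(Z_j),Z_j-Z_0\rangle\le S_j\,\frac{S_{j+1}M_{j+1}-S_jM_j}{d'_{j+1}}+a_j\sum_{i=1}^jS_i\nu_i'a_i .$$
Rearranging,
$$M_j-M_{j+1}\le\frac{d'_{j+1}a_j}{S_jS_{j+1}}\sum_{i=1}^jS_i\nu_i'a_i\le(1+O(\varepsilon))\,\nu\,a_jc_j,\qquad c_j:=\frac{\sum_{i=1}^ji\,a_i}{j(j+1)} .$$

Sum over $j$ and use $M_m\le(f(Z_m)-f_\star)/S_m$. It remains to bound $Q=\sum_{j=1}^{m-1}a_jc_j$. Since $a_j=(j+1)c_j-(j-1)c_{j-1}$ and $c_jc_{j-1}\le(c_j^2+c_{j-1}^2)/2$, we get $Q\ge\frac32\sum c_j^2$. Cauchy–Schwarz then gives $Q^2\le\frac23Q\sum a_j^2$, so $Q\le\frac23\sum a_j^2$. ∎

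### 4.3 Convergence rates

**Theorem 3.** *Let $t_1<\dots<t_k$ be all the lapses up to round $T$, and put $t_0=0$.*

*(a) If $\gamma L\le1/4$, then $\Pi_T\le\exp(16\gamma Lk)$.*

*(b) For every $\theta\in(1/4,1]$ there are $c,C>0$ such that, if $\gamma L\le c$ and all $\lambda_t\ge\theta$, then*
$$\Pi_T\le2\exp\Big(C\sum_{i=1}^k\frac1{t_i-t_{i-1}}\Big).$$

*(c) For every $\theta\in(1/2,1]$ there are $c,C>0$ such that, if $\gamma L\le c$ and all $\lambda_t\ge\theta$, then $\Pi_T\le C$.*

*Proof.* **(a)** By Lemma 5, $\Phi^*$ grows only at lapses, and then by a factor of at most $1+16\gamma$.

**(b)** Continue the run beyond $T$ with optimistic rounds, and put $t_{k+1}=\infty$. Fix a small $\varepsilon>0$ depending on $\theta$, and let $m_0=\lceil1/\varepsilon\rceil$. For the lapse $n=t_i$, put
$$\Delta_i=\min(t_i-t_{i-1},\,t_{i+1}-t_i),\qquad m=\lfloor\varepsilon\Delta_i\rfloor .$$
Its *window* $W$ is the set of rounds $(n-m,n+m]$ if $m\ge m_0$, and $\{n\}$ otherwise. The windows are disjoint, and each contains exactly one lapse. We claim that $\Phi$ increases across $W$ by at most $C'\Phi^*_{\max W}/\Delta_i$, with $C'$ depending only on $\theta$.

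If $m<m_0$, then $\Delta_i$ is bounded in terms of $\varepsilon$, and the claim follows from (6).

Let $m\ge m_0$, and write $K_n=d_n\langle\hat y_n,P_n\rangle+d_n\langle\hat y_{n-1},-P_n\rangle$. We apply Lemma 6 twice, using (2):

- forwards, with $Z_j=\bar x_{n+j}$, $V_j=P_{n+j}$, $w_j=y_{n+j+1}$ and $a_j=g_{n+j+1}$;
- backwards, with $Z_j=\bar x_{n-1-j}$, $V_j=-P_{n-j}$, $w_j=y_{n-j}$ and $a_j=g_{n-j}$.

Since $m\le\varepsilon n$, all coefficients vary by a factor $1+O(\varepsilon)$ on this range. We obtain
$$K_n\le(1+O(\varepsilon))\,\eta_n\Big(g_n^2+g_{n+1}^2+\frac23\sum_{t\in W}g_t^2\Big)+O\Big(\frac{\Phi^*_{n+m}}{mA_n}\Big).$$

For $t<t'$, the triangle inequality gives $|g_t-g_{t'}|\le3\sum_{s=t}^{t'}\sqrt{E_s}$. Comparing $g_n$ and $g_{n+1}$ with each of $g_{n+1},\dots,g_{n+m_0}$ and averaging,
$$g_n^2+g_{n+1}^2\le O(\varepsilon)\sum_{t\in W}g_t^2+O(1/\varepsilon)\sum_{t\in W}E_t .$$
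Now sum (7) over $W$. Only round $n$ contributes a term $K_t$, so
$$\frac{\Phi_{n+m}-\Phi_{n-m}}{A_n}\le\Big(\tfrac23(1-\theta)-\tfrac12+O(\varepsilon+\gamma)\Big)\eta_n\sum_Wg_t^2-\Big(\tfrac1{12}-O(\varepsilon+\gamma/\varepsilon)\Big)\sum_WE_t+O\Big(\frac{\Phi^*_{n+m}}{mA_n}\Big).$$
Because $\theta>1/4$, we have $\frac23(1-\theta)<\frac12$. Choosing $\varepsilon$ small and then $\gamma$ small makes the first two terms nonpositive. This proves the claim.

Let $B_i=\Phi_0\prod_{j\le i}(1+2C'/\Delta_j)$, and assume $\gamma\le1/32$. We show by induction that $\Phi\le B_i$ at the end of window $i$, and that $\Phi_t\le2B_i$ for all $t<t_{i+1}$. This holds for $i=0$, taking the end of window $0$ to be time $0$.

Assume it for $i-1$. Optimistic rounds do not increase $\Phi$, so $\Phi\le B_{i-1}$ from the end of window $i-1$ through round $t_i-1$. By (6), $\Phi_{t_i}\le B_{i-1}+32\gamma B_{i-1}\le2B_{i-1}$. This bound persists until the next lapse. The claim then gives $\Phi\le B_i$ at the end of window $i$.

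Hence $\Phi_T\le2B_k$. Finally, $\sum_i1/\Delta_i\le2\sum_i1/(t_i-t_{i-1})$.

**(c)** Let $\delta=\theta-\frac12$, $\gamma\le\delta/60$ and $\iota_t=\langle\hat y_t,P_t\rangle$. By (2),
$$A_tK_t=\frac2{t-1}(\iota_t-\iota_{t-1})+\gamma t^2\langle\hat y_{t-1},y_t\rangle .$$
Thus (7) gives
$$\Phi_t-\Phi_{t-1}\le(1-2\delta)\frac{\iota_t-\iota_{t-1}}{t-1}-\frac\delta2\gamma t^2g_t^2 .$$
By (1) and (5), for $2\le t\le T$,
$$|\iota_t|\le4t\sqrt\gamma\,\Phi_T^*,\qquad\frac{|\iota_t|}{t(t-1)}\le\frac32g_{t+1}\sqrt{8\gamma\Phi_T^*}\le\frac\delta2\gamma(t+1)^2g_{t+1}^2+\frac{9\Phi_T^*}{\delta(t+1)^2}.$$
Summing by parts from $n=\lceil36/\delta\rceil$ to any $T'\in(n,T]$,
$$\Phi_{T'}\le\Phi_n+\Big(12\sqrt\gamma+\frac9{\delta n}\Big)\Phi_T^* .$$
For $\gamma\le48^{-2}$, the bracket is at most $1/2$. Hence $\Phi_T^*\le2\Phi_n^*\le2(1+16\gamma)^n\Phi_0$, where the last step uses (6). ∎

## 5 How Many Lapses Acceleration Can Afford

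**Corollary 1.** *Fix $\theta\in[0,1)\setminus\{1/4,1/2\}$ and a sufficiently small $\gamma L>0$. Let $T$ be large, and let $\lambda_t=\theta$ in $k$ rounds of $(T/2,T]$ and $\lambda_t=1$ otherwise. Up to constant factors depending on $\theta$ and $\gamma L$, the price is as follows.*

| Level | Price $\Pi_T$ | Largest $k$ compatible with $O(1/T^2)$ |
|---|---|---|
| $\theta<1/4$ | $e^{\Theta(k)}$ for every placement | $\Theta(1)$ |
| $1/4<\theta<1/2$ | $e^{\Omega(k^2/T)}$ for every placement, and $e^{\Theta(k^2/T)}$ for even spacing | $\Theta(\sqrt T)$ |
| $\theta>1/2$ | $\Theta(1)$ for every placement | all rounds |

*Proof.* The first row is Theorems 1 and 3(a). The third row is Theorem 3(c), together with Theorem 1 for $k=0$.

For the second row, any placement contains $k'=\Omega(k)$ lapses at mutual distance at least $C/(\gamma L)$. By Cauchy–Schwarz, their reciprocal gaps sum to at least $(k'-1)^2/T$, and Theorem 2 applies. Evenly spaced lapses have gaps of at least $T/(4k)$, and Theorem 3(b) applies. ∎

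A smaller learning rate reduces the cost of deep lapses from exponential to linear, and no further.

**Corollary 2.** *Fix $\theta<1/4$. Let $\lambda_t\le\theta$ in $k$ arbitrary rounds of $(T/2,T]$, and $\lambda_t=1$ otherwise. Then, with constants depending only on $\theta$,*
$$\inf_{0<\gamma\le1/L}\ \sup_f\ \big(f(\bar x_T)-f_\star\big)=\Theta\Big(\frac{(k+1)LR^2}{T^2}\Big).$$

*Proof.* The upper bound is Theorem 3(a) with $\gamma=1/(4k+4)$.

If $\gamma T\ge C$, Theorem 1 gives error at least $ce^{c\gamma k}/(\gamma T^2)$. This is $\Omega((k+1)/T^2)$ because $\gamma\le1$.

If $\gamma T<C$, use the standard Huber example [16]. Take $x_0=1$ and the Huber function that equals $\mu|x|-\mu^2/2$ for $|x|\ge\mu$, with $\mu=1/(2\gamma A_T+2)$. All plays stay at or above $1/2$. The error is therefore at least $\mu/4=\Omega(1/T)$, which suffices because $k\le T$. ∎

The hard function can also be chosen independently of the horizon.

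**Corollary 3.** *For every $\theta<1/4$ there is $C>0$ with the following property. Let $\gamma L\le1$, and let $k(T)$ be the number of rounds $t\le T$ with $\lambda_t\le\theta$. If $k(T)\ge C\log T/(\gamma L)$ for infinitely many $T$, then some $L$-smooth convex $f$ on $\ell^2$, which has a minimizer, satisfies $\limsup_tf(\bar x_t)=\infty$.*

*In particular, let $\lambda_t=\theta$ at the perfect cubes and $\lambda_t=1$ elsewhere. Algorithm 1 can diverge if $\theta<1/4$. It has rate $O(1/T^2)$ if $\theta>1/4$ and $\gamma L$ is small enough.*

*Proof.* Use the cells and turns from the proof of Theorem 1, now on all sufficiently late rounds. One color contains $\Omega(k(T))$ of the lapses for infinitely many of the given $T$. Apply Lemma 4(b) to the turns of that color.

For such a $T$, consider the last turn that uses a lapse up to round $T$. It is entered with $\|P^{\rm in}\|^2\ge c(\gamma)e^{c\gamma k(T)}$. The last assertion of Lemma 3, together with $d_n/\nu_n\ge8/(\gamma n^6)$, gives a round with
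$$f(\bar x_t)\ge c'(\gamma)\,e^{c\gamma k(T)}/T^6 .$$
This is unbounded when $C$ is large. The positive statement follows from Theorem 3(b), since the reciprocal gaps between cubes are summable. ∎

**Remark:** Theorem 5 of [1] states an $O(1/T)$ rate when every round is FollowTheLeader and $\gamma=O(1/L)$. Its proof treats certain distances as bounded. Corollary 3 shows that the statement fails for every fixed $\gamma\le1/L$. Theorem 3(a) recovers the rate for $\gamma=1/(4LT)$.

**Remark:** Our results concern the Euclidean unconstrained dynamics with weights $\alpha_t=t$ and a constant learning rate. The dimension of the hard functions grows with the number of turns. We do not determine the exact price at the two boundary levels $\theta=1/4$ and $\theta=1/2$.

## A Proof of Lemma 3

**Constants.** Fix $\varepsilon\in(0,1/8]$ with $\varepsilon\sum_j\kappa_j\le S/4$.

For a small $\rho>0$, call $\phi_{j-1}$ and $\phi_j$ *active* at $\tau$ if $|\tau-\tau_j|\le\rho$. Call $\phi_j$ alone active if $\tau_j+\rho<\tau<\tau_{j+1}-\rho$. We identify $\phi_0$ with $\phi_J$. By (T1), (T2) and compactness, we can fix $\rho,c_0>0$ such that:

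- the $\rho$-neighborhoods of the creases are disjoint;
- $\phi_j'-\phi_{j-1}'\ge\kappa_j/2$ within distance $\rho$ of $\tau_j$;
- on $[\tau_1-\rho,\tau_J+\rho]$, every active function exceeds every inactive one by at least $c_0$.

We then take $\omega$ small, and finally $C$ large. Constants in $O(\cdot)$ depend only on the template.

By (3), some crease has $G_j\ne G_{j-1}$. Since $|\mathcal R_j|\le2\omega N+1$, condition (4) for that crease implies $N\ge1/\omega$ and $N^2\gamma\ge C$.

**Step 1: the trajectory.** Choose orthonormal coordinates in $\operatorname{span}(P^{\rm in},e)$ such that $P^{\rm in}=r\,(1,au'(\tau_1))$ with $r>0$. For a parameter $\delta\in[-1,1]$, put
$$w^0=w^J=0,\qquad w^j=\big(a^2(H_j+\delta),\ aG_j\big)\quad(0<j<J).$$
Prescribe the gradients
$$y_t=\frac{r}{N\nu_n}\,w_t,\qquad w_t=\sum_j\frac{|\{s\in\mathcal R_j:s<t\}|}{|\mathcal R_j|}\,(w^j-w^{j-1}).$$
The rescaled momentum $p_t=P_t/r$ then satisfies $p_t=p_{t-1}-\frac{\nu_t}{N\nu_n}w_t$.

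Define times $\vartheta_t$ by $\vartheta_n=0$ and $\vartheta_t-\vartheta_{t-1}=d_t/(Nd_n)$. Let $\xi$ be the piecewise linear path with $\xi(\vartheta_t)=\bar x_t/(rNd_n)$. By (2), its velocity on $(\vartheta_{t-1},\vartheta_t)$ is $p_t$.

Throughout the turn, $d_t/d_n$ and $\nu_t/\nu_n$ are $1+O(N/n)$. Thus $\vartheta_t=(t-n)/N+O(\omega)$. Summing the momentum updates gives
$$\xi'(\tau)=\big(1+O(a^2),\ a(u'(\tau)+O(\omega))\big).$$
Consequently,
$$\langle w^j,\xi'(\tau)\rangle=a^2\big(\phi_j'(\tau)+\delta+O(\omega)\big)\qquad(0<j<J). \tag{9}$$

Let $\sigma_t=\vartheta_{t-1}+\lambda_t(\vartheta_t-\vartheta_{t-1})$. These times are nondecreasing, and $\sigma_{t+1}-\sigma_t\ge1/(3N)$ when $t$ is open. The rescaled query $\hat q_t=q_t/(rNd_n)$ differs from $\xi(\sigma_t)$ by $O(a/N^2)$.

**Step 2: the affine functions.** For $s\in\mathcal R_j$, let $\chi_s$ be the affine function with gradient $(w^j-w^{j-1})/|\mathcal R_j|$ that vanishes at $\xi(\sigma_s^+)$, where $\sigma_s^+=\sigma_s+\varepsilon/N$. Put $\hat\psi_t=\sum_{s<t}\chi_s$, summing over $s\in\bigcup_j\mathcal R_j$. Its gradient is $w_t$.

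The first function $\hat\psi_t$ is zero. The last is a constant, equal to
$$I(\delta)=\int\langle w(\tau),\xi'(\tau)\rangle\,d\tau ,$$
where $w(\tau)$ is the step function that changes from $w_s$ to $w_{s+1}$ at time $\sigma_s^+$. By (T1), $\sum_{0<j<J}\int_{\tau_j}^{\tau_{j+1}}\phi_j'=0$. So (9) gives
$$I(\delta)=a^2\big(\delta(\tau_J-\tau_1)+O(\omega)\big).$$
As $I$ is continuous, it has a zero $\delta=O(\omega)$. We fix this $\delta$, so that the last function is zero too.

For $s\in\mathcal R_j$ we have $\sigma_s^+=\tau_j+O(\omega)$. Hence (9) and (T1) give
$$\chi_s(\xi(\tau))=\frac{a^2}{|\mathcal R_j|}\big(\phi_j(\tau)-\phi_{j-1}(\tau)+O(\omega)\big), \tag{10}$$
and the same estimate holds for the derivatives in $\tau$.

In the original units, set $\psi_t(x)=\frac{r^2d_n}{\nu_n}\hat\psi_t\big(x/(rNd_n)\big)$. Its gradient is $y_t$.

Each $w_t$ is a convex combination of two consecutive $w^j$, so (U2) follows from (9) and (T3).

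For (U3), all $p_t$ equal $(1,0)+O(a)$, so any two of them have inner product $1+O(a)$. The vector $q_t-X^{\rm in}$ is a nonnegative combination of momenta. Also,
$$X^{\rm out}-q_t=(1-\lambda_t)d_tP_{t-1}+d_t(P_t-P_{t-1})+\textstyle\sum_{s>t}d_sP_s ,$$
with the sum over rounds of the turn. The middle term vanishes in the last round. In every other round it is dominated by the final sum. This proves (U3).

For a round $t$ with $\vartheta_t$ near the midpoint of $[\tau_1,\tau_2]$, (10) and (T2) give $\hat\psi_t(\xi(\vartheta_t))=\Omega(a^2)$. This is the last assertion of the lemma.

**Step 3: verification of (U1).** Fix $t$. After rescaling, (U1) reads
$$(\hat\psi_t-\hat\psi_s)(\hat q_t)\ge\frac{\|w_t-w_s\|^2}{N^2\eta_n}.$$
Say that $\psi$ *beats* $\psi'$ if $(\psi-\psi')(\hat q_t)\ge2\|\nabla\psi-\nabla\psi'\|^2/(N^2\gamma)$. Since $\eta_n\ge\gamma$, it suffices to connect $\hat\psi_t$ to $\hat\psi_s$ by at most two such relations.

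By *ramp $j$* we mean the functions obtained while the $\chi_i$ with $i\in\mathcal R_j$ are added one at a time, including both ends. By (10), each of them equals $a^2$ times a convex combination of $\phi_{j-1}$ and $\phi_j$ along the path, up to $O(a^2\omega)$. Call an end active if the corresponding $\phi$ is active at $\sigma_t$.

Replacing $\hat q_t$ by $\xi(\sigma_t)$ changes each $\chi_i$, $i\in\mathcal R_j$, by $O(a^2/(|\mathcal R_j|N^2))$. This is negligible in each of the following estimates. Let $\hat\psi_s$ belong to ramp $j$.

*Case 1: $|\sigma_t-\tau_j|\le\rho$.* Then $\hat\psi_t$ also belongs to ramp $j$, and $\hat\psi_t-\hat\psi_s$ is a signed sum of some number $m$ of the $\chi_i$. Terms with $i<t$ have a plus sign and $\sigma_i^+\le\sigma_t-\varepsilon/N$. Terms with $i\ge t$ have a minus sign and $\sigma_i^+\ge\sigma_t+\varepsilon/N$.

The times $\sigma_i^+$ are at least $1/(3N)$ apart, so the $l$-th nearest is at distance at least $l\varepsilon/N$ from $\sigma_t$. Near $\tau_j$, each $\chi_i\circ\xi$ has derivative at least $a^2\kappa_j/(4|\mathcal R_j|)$. Therefore
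$$(\hat\psi_t-\hat\psi_s)(\hat q_t)\ge\frac{\varepsilon\kappa_ja^2m^2}{16|\mathcal R_j|N},\qquad\|w_t-w_s\|^2=\frac{m^2\|w^j-w^{j-1}\|^2}{|\mathcal R_j|^2}.$$
Here $\|w^j-w^{j-1}\|^2$ is $O(a^2)$ in general, and $O(a^4)$ if $G_j=G_{j-1}$. By (4), $\hat\psi_t$ beats $\hat\psi_s$.

*Case 2: ramp $j$ has no active end.* The difference is at least $a^2(c_0-O(\omega))$, while $\|w_t-w_s\|^2=O(a^2)$. Since $N^2\gamma\ge C$, again $\hat\psi_t$ beats $\hat\psi_s$.

*Case 3: ramp $j$ has exactly one active end $\psi^\circ$.* Either $\psi^\circ=\hat\psi_t$, or $\hat\psi_t$ beats $\psi^\circ$ by Case 1. Suppose that $\hat\psi_s$ lies a fraction $x$ of the way along the ramp from $\psi^\circ$. By (10),
$$(\psi^\circ-\hat\psi_s)(\hat q_t)\ge xa^2(c_0-O(\omega)),$$
and the squared distance between the two gradients is $O(x^2a^2)$. Thus $\psi^\circ$ beats $\hat\psi_s$.

A ramp with two active ends falls under Case 1 unless $J=2$. For $J=2$, both ramps consist of the same two functions, so Case 1 covers this possibility as well.

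**Step 4: the gain.** In the identity $I(\delta)=0$, move each switching time from $\sigma_s^+$ to $\vartheta_s$. This gives
$$0=\sum_t\frac{d_t}{Nd_n}\langle w_t,p_t\rangle+\sum_s\chi_s(\xi(\vartheta_s)). \tag{11}$$

We have $\vartheta_s-\sigma_s^+=(1-\lambda_s-\varepsilon+O(\omega))/N$. By the derivative form of (10), the second sum in (11) is at least
$$\frac{a^2}N\Big(\sum_j(1-\Lambda_j-\varepsilon)\kappa_j-O(\omega)\Big).$$

The first sum has $O(N)$ terms, and $\langle w_t,p_t\rangle=O(a^2)$. Replacing $d_t/d_n$ by $\nu_t/\nu_n$ therefore changes it by $O(a^2N/n)=O(\omega a^2/N)$. After this replacement it equals
$$\sum_t\langle p_{t-1}-p_t,p_t\rangle=\tfrac12\|p^{\rm in}\|^2-\tfrac12\|p^{\rm out}\|^2-\tfrac12\sum_t\|p_t-p_{t-1}\|^2 .$$
By (3), $\sum_t\|p_t-p_{t-1}\|^2=\frac{a^2}N(\sum_j\kappa_j+O(\omega))$. Substituting into (11),
$$\tfrac12\big(\|p^{\rm out}\|^2-\|p^{\rm in}\|^2\big)\ge\frac{a^2}N\Big(\sum_j(\tfrac12-\Lambda_j-\varepsilon)\kappa_j-O(\omega)\Big)\ge\frac{a^2S}{2N}.$$
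Since $\|p^{\rm in}\|^2\le2$, the gain is at least $1+a^2S/(2N)$. ∎

## B Proof of Lemma 4

The trajectory consists of a launch, the turns and, in part (a), a landing. Every other round has $y_t=0$ and $\psi_t=0$. Let $e_1,e_2,\dots$ be orthonormal, and take $x_0=0$.

**The launch.** Choose an open round $n_0$. In part (a), take it within distance $2$ of $T/4$. In part (b), take it within distance $2$ of $C_1/(2\gamma)$. Set $y_t=-\mu e_1$ for $t\le n_0$, where $\mu=1/(\gamma A_{n_0})$, and set $y_{n_0+1}=0$.

The plays up to this round lie on the segment $[0,e_1]$, so $\|q_{n_0+1}\|\le1$. The momentum is $P_{n_0}=\mu\sum_{t\le n_0}\nu_t\,e_1$, which has norm $\Theta(n_0^2)$. The queries move monotonically along $e_1$. Since $n_0$ is open and $\gamma n_0$ is large,
$$\langle q_{n_0+1}-q_{n_0},e_1\rangle\ge\tfrac13d_{n_0}\|P_{n_0}\|\ge2\mu .$$

Assign to the rounds $t\le n_0$ the function $\psi(x)=\mu(\langle e_1,q_{n_0}-x\rangle+\mu)$. It is at least $\mu^2$ at their queries. It is at most $-\mu^2$ on the ray $q_{n_0+1}+\mathbb R_+e_1$.

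**The turns.** Turn $i$ uses the fresh direction $e=e_{i+1}$. Apply (U1) in its first and last rounds, and then (U2). This shows that each of its functions satisfies $\psi\le-\|\nabla\psi\|^2$ on the two rays
$$X_i^{\rm in}-\mathbb R_+P_i^{\rm in}\qquad\text{and}\qquad X_i^{\rm out}+\mathbb R_+P_i^{\rm out}.$$
We claim that orthogonal projection onto the affine plane of turn $i$ maps every earlier query to the first ray, and every later query to the second. Let $\mathcal V_i=\operatorname{span}(e_1,\dots,e_{i+1})$.

An earlier query $q$ lies in $\mathcal V_{i-1}$. It therefore projects to the first ray as soon as $\langle q-X_i^{\rm in},P_i^{\rm in}\rangle\le0$. This inequality holds for $i=1$. If it holds for $i$, then (U3) gives $\langle q-X_i^{\rm out},P_i^{\rm out}\rangle\le0$ for all queries up to the end of turn $i$. The particle then moves forward along $P_i^{\rm out}=P_{i+1}^{\rm in}$, so the inequality holds for $i+1$.

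For later queries, (U3) shows that projection onto $\mathcal V_i$ maps both the queries of turn $i+1$ and its second ray into the second ray of turn $i$. Composing these projections proves the claim. The same argument shows that all queries after the launch project onto $\mathcal V_0$ inside the ray $q_{n_0+1}+\mathbb R_+e_1$.

**The landing.** In part (a), choose an open round $n_1$ among the first two rounds after $T-C_1/\gamma$. Write $P_{n_1}=\varrho v$ with $\|v\|=1$ and $\varrho>0$. For $n_1<t\le T$, set
$$y_t=\mu'v,\qquad\mu'=\frac{\varrho}{2\sum_{n_1<t\le T}\nu_t}.$$
The momentum stays at least $\varrho/2$ in direction $v$. So these queries lie on the outgoing ray of the last turn, or of the launch if there are no turns.

Each of them is ahead of $q_{n_1}$ by at least $\varrho d_{n_1}/3$. For $q_{n_1+1}$ this holds because $n_1$ is open, and the others are at least as far ahead as $\bar x_{n_1+1}$. On $[T/2,T]$ we have $d_t=\Theta(T^{-3})$ and $\nu_t=\Theta(\gamma T^3)$. Hence $\mu'\le\varrho d_{n_1}/6$ for large $C_1$.

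Assign to these rounds the function $\psi(x)=\mu'(\langle v,x-q_{n_1}\rangle-\mu')$. It is at least $\mu'^2$ at their queries, and at most $-\mu'^2$ at all earlier queries. Moreover,
$$\psi(\bar x_T)\ge\mu'\Big(\frac\varrho2\sum_{n_1<t\le T}d_t-\mu'\Big)=\Omega\Big(\frac{\varrho^2}{\gamma T^6}\Big). \tag{12}$$

**The function.** Let $\mathcal A$ consist of all the affine functions above, including zero. Within a turn, the hypothesis of Lemma 1 follows from (U1). Every round satisfies $\psi_t(q_t)\ge\|y_t\|^2$. Every function $\psi$ from another part of the trajectory satisfies $\psi(q_t)\le-\|\nabla\psi\|^2$. For such a pair,
$$\psi_t(q_t)-\psi(q_t)\ge\|y_t\|^2+\|\nabla\psi\|^2\ge\tfrac12\|y_t-\nabla\psi\|^2 .$$

Lemma 1 now gives a $1$-smooth convex $f\ge0$ with $\nabla f(q_t)=y_t$ for all $t$. By induction on $t$, Algorithm 1 follows the prescribed trajectory on $f$. The point $x^*=q_{n_0+1}$ has $f(x^*)=0$ and $\|x_0-x^*\|\le1$. This proves (b).

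In part (a), $\varrho^2$ equals $\Theta(T^4)$ times the product of the gains. Since $f$ lies above the landing function, (12) proves (a). ∎
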